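# From Test Error to Stability: Randomized Neural Predictors for Smooth Nonlinear Delay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability theorems for neural operator predictors assume a uniform error bound over an infinite-dimensional set of input histories, whereas experiments report an average test error. We determine what the average alone can guarantee. The plant is forward complete and $C^s$, $s\ge2$, with $n\ge2$ states and a known input delay. Its delay-free law is $C^2$, globally stabilizing and locally exponentially stabilizing. Our controller smooths the history and calls the learned predictor, which may be any measurable map, on a batch of Brownian perturbations. Suppose that the root-mean-square error on suitably perturbed closed-loop data is at most a small $\delta$, that sampling is fast enough, and that the initial history is nominal. From each initial state in a prescribed ball, with high probability, the state then stays forever within $O(\delta^{2s/(2s+n-1)})$ of the trajectory under exact prediction. No test distribution or controller improves this exponent over the plant class. From a zero history, with a ramped gain, we obtain the exponent $2s/(2s+n)$. In contrast, no correction using one batch of subpolynomially many calls can guarantee a uniform prediction error that is a power of $\delta$.

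## 1. Introduction

Teleoperated robots, networked power converters and process plants act on commands that were issued some time earlier. Predictor feedback compensates for this by applying a delay-free law to the state that the plant will have when the command arrives (Krstic, 2009). For a nonlinear plant, that state solves an ODE driven by the stored inputs, and solving it at every step can be too slow (Karafyllis and Krstic, 2017). Bhan et al. (2025a) replaced the solver by a neural operator and derived semiglobal practical stability from a *uniform* bound on its error. Extensions to unknown delays (Bhan et al., 2025b), several inputs (Bajraktari et al., 2025) and sampled measurements (Bhan et al., 2026) retain this hypothesis.

Experiments measure something else, namely an average error on held-out samples. The difference matters in closed loop, because the predictor's mistakes are written into the input history, which is its next argument. We therefore ask: *how much closed-loop accuracy does test error guarantee when nothing else is known about the network?*

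We answer this for forward complete $C^s$ plants, $s\ge2$, with a $C^2$ law that stabilizes globally, and exponentially near the origin. The controller is randomized, uses no plant model, and samples with a period no larger than the target accuracy. Let $\delta$ be the test error on closed-loop data with added Brownian noise, whose level is set by that accuracy.

- For $n\ge2$, from each initial state in a given ball, the state error is $O(\delta^{2s/(2s+d)})$ for all time with high probability. Here $d=n-1$ for a nominal initial history, and $d=n$ for a zero history with a ramped gain (Theorem 4). The dimension of the history does not enter.
- For most initial states, the error is linear in $\delta$ up to a logarithmic factor (Theorem 5).
- The exponent with $d=n-1$ is optimal over all test distributions and all controllers that know the plant only through the predictor and measurements (Theorem 6).
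- No power law holds for the uniform prediction error, even after correction by one batch of subpolynomially many calls (Theorem 7). Closed-loop accuracy is thus much easier to certify than the hypothesis used so far to prove it.

The construction borrows from program self-correction (Blum et al., 1993). Finite differences along Gaussian lines, combined by a median, appear in Arora et al. (2022), and Goldwasser et al. (2024) use self-correction to repair learned models. Both treat nearly polynomial targets, with losses that grow with the input dimension. The Gaussian change of measure is the device behind randomized smoothing (Cohen et al., 2019).

In imitation learning, Laskey et al. (2017) inject noise into the data, and Block et al. (2023) also add it at execution time. The closest closed-loop guarantee is that of Zhang et al. (2025). It concerns smooth learned policies in finite dimension and averages over the initial state. Here the state is infinite-dimensional, the learned map has no regularity, and the rate for the worst initial state is sharp.

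**Notations.** The input history is $U_t(\theta)=U(t+\theta)$, $-D\le\theta<0$. For $z=(x,u)$ we write
$$\|z\|_2=|x|+\|u\|_{L^2},\qquad \|z\|_\infty=|x|+\sup|u|,\qquad \|z\|_H^2=|x|^2+|u(-D)|^2+\|\dot u\|_{L^2}^2 .$$
We set $Z=\mathbb R^n\times C([-D,0];\mathbb R^m)$ and $H=\mathbb R^n\times H^1([-D,0];\mathbb R^m)\subset Z$. All proofs are in the Appendix.

## 2. Technical Background and Preliminaries

We study
$$\dot X(t)=f(X(t),U(t-D)),\qquad X\in\mathbb R^n,\quad U\in\mathbb R^m, \tag{1}$$
with a known delay $D>0$.

**Assumption 1.** The map $f$ is $C^s$ for an integer $s\ge2$, $f(0,0)=0$, and $\dot x=f(x,u)$ is forward complete.

**Assumption 2.** There is a $C^2$ law $\kappa$ with $\kappa(0)=0$ for which the origin of $\dot x=f(x,\kappa(x))$ is globally asymptotically and locally exponentially stable.

We denote the flow of this last system by $\phi_t$ and its Jacobian at the origin by $A$. Compared with Bhan et al. (2025a), we require more smoothness and local exponential stability, and we do not assume input-to-state stability.

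### 2.1 Exact predictor feedback and its start-up

The predictor operator is $\mathcal P(x,u)=p(0)$, where $\dot p=f(p,u)$ on $[-D,0]$ and $p(-D)=x$. Thus $\mathcal P(X(t),U_t)=X(t+D)$. The exact controller is $U(t)=\chi(t)\kappa(X(t+D))$, with one of two gains.

- **Warm start:** $\chi\equiv1$.
- **Cold start:** $\chi:\mathbb R\to[0,1]$ is a $C^2$ ramp with $\chi(t)=0$ for $t\le0$ and $\chi(t)=1$ for $t\ge D$.

The *nominal solution* from $x$ is
$$\dot X^*=f\big(X^*,\chi(t-D)\kappa(X^*)\big),\quad X^*(0)=x,\qquad U^*(t)=\chi(t)\kappa(X^*(t+D)),\quad t\ge-D. \tag{2}$$
We call $\gamma_x(t)=(X^*(t),U^*_t)\in H$ a *nominal point*.

Fix $R>0$. For a cold start, fix a ramp short enough that no solution of (2) with $|x|\le R+1$ escapes while the gain rises. Such a ramp exists because the states $X^*(D)$ form a bounded set. The assumptions then give $K\ge1$ and $a>0$ such that
$$|X^*(t)|\le Ke^{-a(t-\tau)}|X^*(\tau)|,\qquad \|e^{At}\|\le Ke^{-at}\qquad (t\ge\tau\ge0,\ |x|\le R+1). \tag{3}$$

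Put $t_{\rm on}=0$ for a warm start and $t_{\rm on}=2D$ for a cold start. From this time on, the state determines the nominal history:
$$\gamma_x(t)=\Gamma(X^*(t))\quad(t\ge t_{\rm on}),\qquad \Gamma(y):=\big(y,\ \theta\mapsto\kappa(\phi_{\theta+D}(y))\big). \tag{4}$$

Constants $c,C>0$ may change from line to line. They depend only on $n,m,s,D,R,\chi,K,a$ and on bounds for $f$ in $C^s$ and $\kappa$ in $C^2$ on fixed balls surrounding the nominal solutions that we use. They never depend on the learned predictor, the accuracy, the confidence, the sampling period or time.

### 2.2 Learned predictors and their test error

A *black box* is any Borel map $\hat{\mathcal P}:Z\to\mathbb R^n$, for example a network applied to grid values of the history. Its *test error* $\delta$ under a probability law $\mu$ on $Z$ is given by
$$\delta^2=\int\mathcal L\,d\mu,\qquad \mathcal L:=\min\{1,|\hat{\mathcal P}-\mathcal P|^2\}.$$

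This quantity can be checked. By the Chernoff bound, a black box with $\delta>\bar\delta$ has empirical loss at most $\bar\delta^2/2$ on $S$ fresh samples with probability at most $e^{-S\bar\delta^2/8}$. It can also be made arbitrarily small, since $\mu$ is tight and neural operators are universal on compact sets (Lanthaler et al., 2023).

A small test error does not protect the usual controller. Take $\dot X=U(t-D)$, $\kappa(x)=-x$ and
$$\hat{\mathcal P}(x,u)=\mathcal P(x,u)+u(-h)-u(-2h).$$
Under any fixed $\mu$, bounded convergence gives $\delta\to0$ as $h\to0$. Yet the feedback $U=\kappa(\hat{\mathcal P})$, sampled and held with period $h$, has characteristic polynomial $(\lambda-1)(\lambda^2+\lambda-1)+h\lambda^2$. This is positive at $\lambda=-1$, so it has a root below $-1$. The example is a form of the classical instability of discretized distributed delays (see Mondié and Michiels, 2003).

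## 3. Stability under Randomized Predictor Feedback

Section 3.1 shows how to evaluate a black box reliably near a nominal point. Section 3.2 shows that the loop remains near nominal points. Section 3.3 relates the required local accuracy to test error.

### 3.1 Randomized evaluation of the predictor operator

Given a target accuracy $\epsilon\in(0,1)$, set
$$\sigma=\epsilon^{1/s},\qquad M=\lceil\epsilon^{-1/2}\rceil,\qquad k=\lceil s/2\rceil .$$
Let $\Pi$ be the $L^2$-orthogonal projection onto continuous piecewise linear functions on $M$ equal cells of $[-D,0]$, and write $\Pi(x,u)=(x,\Pi u)$. Let
$$W=\big(\xi,\ \theta\mapsto\zeta+B_{\theta+D}\big)\in Z,$$
where $\xi,\zeta$ are standard Gaussian vectors and $B$ is a standard Brownian motion, all independent.

**Definition (Randomized predictor).** For a state and history $z$,
$$Y(z)=\sum_{0<|i|\le k}c_i\,\hat{\mathcal P}(\Pi z+i\sigma W),\qquad c_i=(-1)^{i+1}\binom{2k}{k+i}\Big/\binom{2k}{k}. \tag{5}$$

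For $s=2$, this is the average of the two calls at $\Pi z\pm\sigma W$.

Test data receive the same noise. Given a law $\nu$ on $H$, let $\mu_\nu$ be the law of $y+i\sigma W$, where $y\sim\nu$, $i$ is uniform on $\{1,\dots,k\}$, and $y,i,W$ are independent. Labels are computed after the noise is added. The test error under $\mu_\nu$ satisfies
$$\delta^2=\int\ell\,d\nu,\qquad \ell(y):=\frac1k\sum_{i=1}^k\mathbb E\,\mathcal L(y+i\sigma W). \tag{6}$$

**Lemma 1.** *Let Assumptions 1 and 2 hold. There are $r_0,C_1>0$, and for each $b\ge1$ there are $C_b,\epsilon_b>0$, with the following property. Let $\epsilon\le\epsilon_b$ and $\gamma=\gamma_x(t)$ with $|x|\le R$. Suppose that $z$ and $y\in H$ satisfy*
$$\|z-\gamma\|_2\le b\epsilon,\qquad \|z-\gamma\|_\infty\le r_0,\qquad \|y-\gamma\|_H\le b\sigma,\qquad C_b\,\ell(y)<1 .$$
*Then, with probability at least $3/4$,*
$$|Y(z)-\mathcal P(z)|\le C_1\big(\epsilon+\sqrt{C_b\,\ell(y)}\big). \tag{7}$$

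In closed loop, $b$ measures the effect of earlier prediction errors. The constant $C_1$ does not depend on $b$, so earlier errors change only the factor multiplying the test loss. This is what prevents compounding.

### 3.2 Perturbed target system under the randomized predictor

Fix a sampling period $h\in(0,\epsilon]$ and a failure probability $\eta\in(0,1)$. At time $t_j=jh$, let $\hat P_j$ be the coordinatewise median of
$$J_j=\big\lceil8\ln\big((j+1)(j+2)/\eta\big)\big\rceil$$
copies of $Y(X(t_j),U_{t_j})$, each with fresh independent noise. The control law is
$$U(t)=\chi(t)\kappa(\hat P_j),\qquad t_j\le t<t_{j+1}. \tag{8}$$
The $2kJ_j$ calls of one step can be made in a single parallel batch.

We use the backstepping variable of Krstic (2009), $w(t)=U(t)-\chi(t)\kappa(X(t+D))$ for $t\ge-D$. It turns (1) into
$$\dot X=f\big(X,\chi(t-D)\kappa(X)+w(t-D)\big). \tag{9}$$

An initial history is *admissible* if $|w|\le\epsilon$ on $[-D,0)$. The zero history is admissible for a cold start, and the nominal history is admissible for a warm start. Any bounded history can be replaced by an admissible one in $D$ seconds, after which we restart the clock with a larger $R$. For a cold start, apply zero input during this time. For a warm start, apply the exact law, precomputed once from the model.

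**Lemma 2.** *Let Assumptions 1 and 2 hold and $X(0)=x$, $|x|\le R$. There are $C_2,\omega_0>0$ with the following property. Suppose that $|w|\le1$ on $[-D,\bar t)$, and that $\|w\|_{L^2(I)}\le\omega\le\omega_0$ for every subinterval $I$ of length at most $D$. Then $|X-X^*|\le C_2\omega$ on $[0,\bar t+D]$, and for $0\le t\le\bar t$,*
$$\|(X(t),U_t)-\gamma_x(t)\|_2\le C_2\omega,\qquad \|(X(t),U_t)-\gamma_x(t)\|_\infty\le C_2\Big(\omega+\sup_{[-D,\bar t)}|w|\Big).$$

Combining the two lemmas gives a stability criterion that involves only the loss near the nominal solution.

**Proposition 3.** *Let Assumptions 1 and 2 hold. There are $c_*,C,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $|x|\le R$. Suppose that a measurable function $\Lambda$ satisfies, for all $t\ge0$:*

1. *$\ell(y)\le\Lambda(t)$ for some $y\in H$ with $\|y-\gamma_x(t)\|_H\le\sigma$;*
2. *$\int_t^{t+D}\Lambda\le c_*\epsilon^2$.*

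*Then, from $X(0)=x$ and any admissible history, with probability at least $1-\eta$, the loop (1), (8) satisfies for all $t\ge0$*
$$|X(t)-X^*(t)|+\|U_t-U^*_t\|_{L^2}\le C\epsilon,\qquad \sup|U_t-U^*_t|\le C\epsilon^{1-1/(2s)}. \tag{10}$$

### 3.3 Stability of the delay system from test error

We use two laws for the noise-free data.

- The law $\nu_{\rm w}$ is that of $\Gamma(y)$, where $y$ has a uniform direction and an independent radius uniform on $[0,KR+1]$.
- The law $\nu_{\rm c}$ is the equal mixture of $\nu_{\rm w}$ and the law of the cold-start point $\gamma_x(\tau)$. Here $x$ and $\tau$ are independent and uniform on $\{|x|\le R+1\}$ and $[0,2D]$.

**Theorem 4 (Every initial state).** *Let Assumptions 1 and 2 hold and $n\ge2$. Put $(\nu,d)=(\nu_{\rm w},n-1)$ for a warm start and $(\nu,d)=(\nu_{\rm c},n)$ for a cold start. There are $c,C,\epsilon_0>0$ such that the following holds whenever $0<h\le\epsilon\le\epsilon_0$. Let $\hat{\mathcal P}$ be any black box whose test error under $\mu_\nu$ satisfies*
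$$\delta\le c\,\epsilon^{1+d/(2s)}. \tag{11}$$
*For each $|X(0)|\le R$ and each admissible history, with probability at least $1-\eta$, the loop (1), (8) satisfies (10). In particular,*
$$|X(t)|+\sup|U_t|\le Ce^{-at}|X(0)|+C\epsilon^{1-1/(2s)}\qquad\text{for all }t\ge0. \tag{12}$$

Estimate (12) is a semiglobal practical stability estimate of the kind in Bhan et al. (2025a), with (11) as the only hypothesis on the network. Solving (11) for $\epsilon$ gives the state accuracy $\delta^{2s/(2s+d)}$. The number $n-1$ is the dimension of the family of closed-loop orbits. The history contributes nothing because of (4), and the plant averages errors along the direction of motion.

If a small set of initial states may be excluded, the dimension disappears from the exponent.

**Theorem 5 (Most initial states).** *Let Assumptions 1 and 2 hold, with either start. There are $C,\epsilon_0>0$ such that the following holds for $0<h\le\epsilon\le\epsilon_0$ and $T\ge C\ln(1/\epsilon)$. Let $\rho$ be any law on $\{|x|\le R\}$. Let $\nu$ be the law of $\gamma_x(\tau)$, with $x\sim\rho$ and $\tau$ independent and uniform on $[0,T]$. If a black box has test error $\delta$ under $\mu_\nu$, then the conclusion of Proposition 3 holds for all $x$ outside a set of $\rho$-measure at most $CT\delta^2/\epsilon^2$.*

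Test trajectories of logarithmic length therefore certify an infinite horizon.

## 4. Lower Bounds

Let $m=n\ge2$ and $\kappa(x)=-x$. Let $\mathcal F$ consist of the plants $f(x,u)=u+g(x)$, where $g$ is smooth, $g(0)=0$, and the derivatives of $g$ of orders $0,\dots,s$ have norm at most $1/2$. For a warm start, (3) holds with $K=1$ and $a=1/2$. Hence Theorem 4 applies to all of $\mathcal F$ with common constants.

A *controller* now means any causal rule, possibly randomized, that uses $\delta$, the initial data, the measured state and unlimited calls to the black box. It has no other information about which plant is present. The law (8) is an example.

**Theorem 6 (Optimality).** *There are $c,\delta_0>0$, depending only on $n,s,D$, with the following property. Assign any test law $\mu_f$ to each $f\in\mathcal F$, and fix any controller and $0<\delta\le\delta_0$. There are a plant $f\in\mathcal F$, a smooth black box with test error at most $\delta$ under $\mu_f$, and an initial state of norm one such that, from the nominal warm-start history,*
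$$\sup_{0\le t\le2D}|X(t)-X^*(t)|\ge c\,\delta^{2s/(2s+n-1)}$$
*with probability at least $1/2$.*

The black box in this lower bound is smooth. After randomization, an arbitrary measurable predictor therefore attains the best exponent available to a smooth one.

One might instead try to correct the black box on all histories and then invoke a stability theorem with a uniform hypothesis. A *one-batch corrector with $q$ calls* receives $z$, draws $q$ queries from a law that depends on $z$ but not on the plant or the black box, and processes the answers in any measurable way.

**Theorem 7 (No uniform power law).** *Fix $s\ge2$, and let $n=3$, $m=1$, $D=2$. There are $c>0$ and a family of plants, satisfying Assumptions 1 and 2 with common constants, with the following property. Assign any test law to each plant, and fix $0<\delta\le1/2$ and a one-batch corrector with $q\ge1$ calls. There are a plant, a black box with test error at most $\delta$, and a point $z=(x,u)$ with $|x|=1$ and $|u|,|\dot u|\le1$, at which the corrector errs by at least*
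$$c\,\big(q\ln^{s+2}(1/\delta)\big)^{-s}$$
*with probability at least $1/4$.*

For $q=\delta^{-o(1)}$, this error decays more slowly than every power of $\delta$.

## 5. Conclusion and Future Work

For the smooth plants considered here, test error on noisy closed-loop data certifies a randomized predictor feedback, with no regularity assumption on the learned predictor. For $n\ge2$ and a warm start, the optimal worst-case state accuracy has order $\delta^{2s/(2s+n-1)}$.

Several questions remain. We do not know whether the cold-start exponent is optimal, or whether Theorem 7 extends to adaptive queries. Merely Lipschitz plants and trajectory tracking are not covered. The constants have not been optimized and may be large, and the controller has not been tested numerically.

## Appendix A. Technical Background and Preliminaries

### A.1 Regularity of nominal solutions

The vector field in (2) is $C^2$, so $U^*$ is $C^2$ in $(t,x)$. By (3), the functions $U^*,\dot U^*,\ddot U^*$ are bounded by $C$, and
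$$\|\gamma_x(t)\|_H\le Ce^{-at}|x|. \tag{13}$$
The following maps into $H$ have a common Lipschitz constant $L\ge1$: the map $t\mapsto\gamma_x(t)$, the map $x\mapsto\gamma_x(t)$ on $\{|x|\le R+1\}$ for $t\le2D$, and $\Gamma$ on $\{|y|\le KR+1\}$.

Let $A(t)$ be the Jacobian of (2) along $X^*$, with transition matrix $\Phi$. By (3), $\int_0^\infty\|A(t)-A\|\,dt\le C$. Variation of constants around $e^{At}$ and Gronwall's inequality give
$$\|\Phi(t,\tau)\|\le Ce^{-a(t-\tau)},\qquad t\ge\tau\ge0. \tag{14}$$

### A.2 Time spent in a ball

For $t\ge t_{\rm on}$, $y\ne0$ and $r>0$, we claim that
$$\operatorname{Leb}\{\tau\in[t,t+D]:|X^*(\tau)-y|\le r\}\le Cr/|y|. \tag{15}$$

This is immediate if $|y|\le2r$, so assume $|y|>2r$. After $t_{\rm on}$, the velocity $v=\dot X^*$ satisfies $\dot v=A(\tau)v$, where $\|A(\tau)\|\le L_0$ for a constant $L_0>0$. With $T_0=a^{-1}\ln(2K)$, estimate (3) gives
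$$\tfrac12|X^*(\tau)|\le|X^*(\tau+T_0)-X^*(\tau)|\le T_0e^{L_0T_0}|v(\tau)|.$$
Thus $|v(\tau)|\ge c|y|$ whenever $X^*(\tau)$ lies in the ball.

For $|\tau'-\tau|\le\tau_1:=L_0^{-1}\ln(3/2)$, we have $|v(\tau')-v(\tau)|\le|v(\tau)|/2$. Two visits to the ball at such times therefore satisfy $2r\ge|v(\tau)|\,|\tau'-\tau|/2$. Covering $[t,t+D]$ by $\lceil D/\tau_1\rceil$ intervals of length $\tau_1$ proves (15).

### A.3 The predictor near a nominal point

Let $\gamma=(x^*,u^*)$ be a nominal point. Let $p^*$ and $p$ solve the predictor ODE from $\gamma$ and from $z=(x,u)$. By Gronwall's inequality, there is $r_0\in(0,1]$ such that $\|z-\gamma\|_\infty\le r_0$ implies $\sup|p-p^*|\le\min\{1,C\|z-\gamma\|_2\}$. Differentiating the ODE $s$ times in a parameter gives
$$|\partial_\lambda^s\,\mathcal P(z+\lambda V)|\le C\|V\|_\infty^s \tag{16}$$
as long as $z+\lambda V$ lies in this neighborhood.

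The difference $p-p^*$ solves the linearized equation with a remainder bounded by $C(|p-p^*|^2+|u-u^*|^2)$. Let $\Psi$ be the transition matrix of $f_x(p^*,u^*)$. Then
$$\mathcal P(z)=\mathcal P(\gamma)+\Psi(0,-D)(x-x^*)+\int_{-D}^0G\,(u-u^*)\,d\theta+O(\|z-\gamma\|_2^2), \tag{17}$$
where $G(\theta)=\Psi(0,\theta)f_u(p^*(\theta),u^*(\theta))$ has Lipschitz constant at most $C$.

### A.4 Gaussian shifts

The Cameron–Martin space of $W$ is $H$. For $v\in H$ and $\lambda>0$, the law of $v+\lambda W$ has a density with respect to that of $\lambda W$, and this density has second moment $e^{\|v\|_H^2/\lambda^2}$ (Bogachev, 1998, Section 2.4). By the Cauchy–Schwarz inequality, for $y\in Z$ and Borel $E\subset Z$,
$$\Pr(y+v+\lambda W\in E)^2\le e^{\|v\|_H^2/\lambda^2}\Pr(y+\lambda W\in E). \tag{18}$$

## Appendix B. Proofs of Technical Results in Section 3

### B.1 Proof of Lemma 1

Write $z=(x,u)$ and $\gamma=(x^*,u^*)$. In this proof, $C$ does not depend on $b$.

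*Smoothing.* Let $Iu^*$ be the piecewise linear interpolant of $u^*$ on the $M$ cells. Since $|\ddot u^*|\le C$,
$$\|u^*-Iu^*\|_{L^2}\le CM^{-2}\le C\epsilon,\qquad \|u^*-Iu^*\|_{H^1}\le CM^{-1}\le C\sqrt\epsilon .$$
The function $\Pi u-Iu^*=\Pi(u-Iu^*)$ has $L^2$ norm at most $Cb\epsilon$. It is continuous and piecewise linear, so its $H^1$ norm is at most $CM$ times its $L^2$ norm. Using $s\ge2$, we obtain
$$\|\Pi z-\gamma\|_2\le Cb\epsilon,\qquad \|\Pi z-\gamma\|_H\le Cb\sqrt\epsilon\le Cb\sigma. \tag{19}$$

For small $\epsilon_b$, expansion (17) applies to both $z$ and $\Pi z$. Orthogonality, applied to the rows of $G$, and the bound $\|G-\Pi G\|_{L^2}\le C/M$ give
$$|\mathcal P(z)-\mathcal P(\Pi z)|\le\Big|\int_{-D}^0(G-\Pi G)(u-\Pi u)\,d\theta\Big|+Cb^2\epsilon^2\le Cb^2\epsilon^{3/2}\le\epsilon. \tag{20}$$

*Extrapolation.* Choose $w_0$ with $\Pr(\|W\|_\infty>w_0)\le1/8$. If $\|W\|_\infty\le w_0$ and $\epsilon_b$ is small, the segment $\Pi z+\lambda W$, $|\lambda|\le k\sigma$, lies in the neighborhood of Section A.3.

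The central difference of order $2k$ annihilates polynomials of lower degree. Hence $\sum_ic_iQ(i)=Q(0)$ for every polynomial $Q$ of degree at most $s-1$. Taylor's theorem and (16) give
$$\Big|\sum_ic_i\mathcal P(\Pi z+i\sigma W)-\mathcal P(\Pi z)\Big|\le C\sigma^s=C\epsilon. \tag{21}$$

*Change of measure.* By (19), $\|\Pi z-y\|_H\le C_0b\sigma$ for a constant $C_0$. Set
$$C_b=256k^3e^{C_0^2b^2},\qquad E=\{\mathcal L>C_b\ell(y)\}.$$
Markov's inequality, (6) and the symmetry of $W$ give $\Pr(y+i\sigma W\in E)\le k/C_b$ for $0<|i|\le k$. This also holds when $\ell(y)=0$. By (18),
$$\Pr(\Pi z+i\sigma W\in E)\le\frac1{16k}.$$
With probability at least $7/8$, all $2k$ queries therefore avoid $E$. Since $C_b\ell(y)<1$, each answer then has error at most $\sqrt{C_b\ell(y)}$.

Together with (20) and (21), this proves (7) with probability at least $3/4$, with $C_1$ independent of $b$. ∎

### B.2 Proof of Lemma 2

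Let $\Delta=X-X^*$, so $\Delta(0)=0$. While $|\Delta|\le r_1\le1$, equations (2) and (9) give
$$\dot\Delta=A(t)\Delta+O\big(|\Delta|^2+|w(t-D)|\big).$$
Apply (14), split the integral into intervals of length at most $D$, and use the Cauchy–Schwarz inequality on each. This yields
$$\sup_{[0,t]}|\Delta|\le C'r_1\sup_{[0,t]}|\Delta|+C'\omega$$
with $C'$ independent of $r_1$.

Choose $r_1$ and $\omega_0$ so that $C'r_1\le1/2$ and $2C'\omega_0<r_1$. By continuity, $|\Delta|\le2C'\omega$ on all of $[0,\bar t+D]$. The other estimates follow from
$$U(t)-U^*(t)=w(t)+\chi(t)\big[\kappa(X(t+D))-\kappa(X^*(t+D))\big].\qquad∎$$

### B.3 Proof of Proposition 3

Take $\epsilon_0$ small enough that $h\le\epsilon\le\sigma\le\min\{1,D\}$. Put
$$\Lambda_j=\frac1\sigma\int_{t_j}^{t_j+\sigma}\Lambda .$$
By hypothesis 1 and Section A.1, there is $y_j\in H$ with $\ell(y_j)\le\Lambda_j$ and $\|y_j-\gamma_x(t_j)\|_H\le(1+L)\sigma$. By hypothesis 2, $\Lambda_j\le c_*\epsilon^2/\sigma$.

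Consider the indices $j$ whose cells $[t_j,t_{j+1})$ meet a given interval of length $D$. There are at most $3D/h$ of them. Their intervals $[t_j,t_j+\sigma]$ lie in an interval of length $3D$ and overlap at most $2\sigma/h$ times. Hence $\sum h\Lambda_j\le6c_*\epsilon^2$ over these indices.

Define $e_j=\sqrt n\,C_1\big(\epsilon+\sqrt{\Lambda_j/c_*}\big)$. With constants independent of $c_*$,
$$e_j\le C\epsilon/\sqrt\sigma,\qquad \sum he_j^2\le C\epsilon^2, \tag{22}$$
where the sum runs over any such set of indices. Call step $j$ *good* if $|\hat P_j-X(t_j+D)|\le e_j$.

*Good steps keep $w$ small.* We claim that there is $C_3$, independent of $c_*$, with the following property for small $\epsilon_0$. If steps $0,\dots,j-1$ are good, then on $[-D,t_j)$,
$$|w|\le C_3\epsilon/\sqrt\sigma,\qquad \|w\|_{L^2(I)}\le C_3\epsilon\quad\text{for all subintervals }I\text{ of length at most }D. \tag{23}$$

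For $j=0$, this follows from admissibility. Suppose that (23) holds up to $t_j$ and that step $j$ is good. By Lemma 2 and (22), both $X(t_j+D)$ and $\hat P_j$ are within $1/2$ of $X^*(t_j+D)$ when $\epsilon_0$ is small. The input on the next cell is therefore bounded by $C$, and $X(\cdot+D)$ moves by at most $Ch$ there. Thus
$$|w(t)|\le C(e_j+h),\qquad t_j\le t<t_{j+1},$$
with $C$ independent of $C_3$ and $c_*$. These cellwise bounds, admissibility and (22) give (23) up to $t_{j+1}$ for a fixed, sufficiently large $C_3$.

*All steps are good with high probability.* Now choose $b=\max\{1+L,C_2C_3\}$, then $c_*=1/C_b$, and finally $\epsilon_0\le\epsilon_b$ sufficiently small.

Condition on any past in which steps $0,\dots,j-1$ are good. By (23) and Lemma 2, the point $z=(X(t_j),U_{t_j})$ and the point $y_j$ satisfy the distance hypotheses of Lemma 1 with $\gamma=\gamma_x(t_j)$. Also $C_b\ell(y_j)\le\epsilon^2/\sigma<1$. Each copy of $Y(z)$ is therefore within $e_j/\sqrt n$ of $\mathcal P(z)=X(t_j+D)$ with probability at least $3/4$.

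If more than half of the copies have this accuracy, step $j$ is good. By Hoeffding's inequality, its conditional failure probability is at most
$$e^{-J_j/8}\le\frac{\eta}{(j+1)(j+2)}.$$
These bounds sum to $\eta$. When all steps are good, (23) and Lemma 2 give (10). ∎

### B.4 Proof of Theorem 4

Put $x=X(0)$ and $r=\sigma/L\le1$. For $t\ge t_{\rm on}$, let $\Lambda(t)$ be the average of $\ell\circ\Gamma$ over the ball of radius $r$ about $X^*(t)$. By (4), this satisfies hypothesis 1 of Proposition 3. Fubini's theorem and (15) give
$$\int_t^{t+D}\Lambda\le Cr^{1-n}\int_{|y|\le KR+1}\frac{\ell(\Gamma(y))}{|y|}\,dy .$$
The density of $y$ in the definition of $\nu_{\rm w}$ is proportional to $|y|^{1-n}$. Since $n\ge2$, it is at least $c/|y|$ on this ball. Hence
$$\int_t^{t+D}\Lambda\le C\sigma^{1-n}\delta^2\qquad(t\ge t_{\rm on}).$$

For a cold start and $t<2D$, let $\Lambda(t)$ be the average of $\ell(\gamma_{x'}(t))$ over $|x'-x|\le r$. Hypothesis 1 again holds. The second component of $\nu_{\rm c}$ gives $\int_0^{2D}\Lambda\le C\sigma^{-n}\delta^2$.

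For either start, every window integral of $\Lambda$ is at most $C\sigma^{-d}\delta^2$. By (11), this is at most $c_*\epsilon^2$ when $c$ is small. Proposition 3 gives (10), and (13) then gives (12). ∎

### B.5 Proof of Theorem 5

By (13), the lower bound on $T$ ensures that $T\ge D$ and $\|\gamma_x(t)\|_H\le\sigma/2$ for $t\ge T-D$. Set $\Lambda(t)=\ell(\gamma_x(t))$ for $t\le T$. For $t>T$, let $\Lambda(t)$ be the average of $\ell(\gamma_x(\cdot))$ over $[T-D,T]$.

Hypothesis 1 of Proposition 3 holds, and every window integral of $\Lambda$ is at most $2\int_0^T\ell(\gamma_x(\tau))\,d\tau$. This quantity has mean $2T\delta^2$ under $\rho$. By Markov's inequality, hypothesis 2 holds outside a set of measure at most $2T\delta^2/(c_*\epsilon^2)$. ∎

## Appendix C. Proofs of the Lower Bounds in Section 4

Both proofs use the standard method of two indistinguishable alternatives built from bump functions (Tsybakov, 2009).

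### C.1 Proof of Theorem 6

*A perturbation that the test misses.* For small $r$, choose unit vectors $v_1,\dots,v_Q$ at mutual distance greater than $2r$, with $Q\ge cr^{1-n}$. Fix a nonzero smooth $\psi\ge0$ supported in $(e^{-2D},e^{-D})$. Fix a smooth $\varphi$ supported in the unit ball of $\mathbb R^n$, with $\varphi(0)=1$. Define
$$g_i(x)=c_0r^s\,\psi(|x|)\,\varphi\Big(\frac{x/|x|-v_i}{r}\Big)v_i .$$
For a small fixed $c_0$, the plants $f_0=u$ and $f_i=u+g_i(x)$ belong to $\mathcal F$. The $g_i$ have disjoint supports, with $|g_i|\le Cr^s$ and $\|Dg_i\|\le Cr^{s-1}$.

For $z=(x,u)$, let $T_i(z)$ be the time that the path $\theta\mapsto x+\int_{-D}^\theta u$ spends in the support of $g_i$. Gronwall's inequality gives
$$|\mathcal P_{f_i}(z)-\mathcal P_{f_0}(z)|\le Cr^sT_i(z),\qquad \sum_iT_i(z)^2\le D^2 .$$
Consequently, some $i$ satisfies
$$\int|\mathcal P_{f_i}-\mathcal P_{f_0}|^2\,d\mu_{f_0}\le Cr^{2s+n-1}.$$
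Choose $r$ so that the right side equals $\delta^2$, and relabel this index as $1$. The black box $\hat{\mathcal P}=\mathcal P_{f_1}$ has test error at most $\delta$ for $f_0$ and zero for $f_1$.

*The controller cannot react in time.* Start both plants at $v_1$. Their nominal histories coincide, and both states equal $e^{-t}v_1$ on $[0,D]$. With the same random seed, the controller therefore issues the same input on $[0,D]$ to both.

Let $X_0,X_1$ be the actual solutions and $X_0^*,X_1^*$ the nominal ones. Then
$$X_1(2D)-X_0(2D)=\int_D^{2D}g_1(X_1)\,dt,\qquad X_1^*(2D)-X_0^*(2D)=\int_D^{2D}e^{t-2D}g_1(X_1^*)\,dt .$$

Suppose that $|X_i-X_i^*|\le c_1r^s$ on $[0,2D]$ for both $i=0,1$, with $c_1\le1$. Then $X_1$ and $X_1^*$ are within $Cr^s$ of $X_0^*(t)=e^{-t}v_1$. Replacing them by $X_0^*$ in the integrals costs $O(r^{2s-1})$. Subtracting the two identities gives
$$2c_1r^s\ge c_0r^s\int_D^{2D}(1-e^{t-2D})\psi(e^{-t})\,dt-Cr^{2s-1}.$$
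Since $s\ge2$, this is false for small $c_1$ and $r$.

For every seed, at least one plant thus deviates by more than $c_1r^s$. One of the two does so with probability at least $1/2$. Finally, $r^s$ is a constant multiple of $\delta^{2s/(2s+n-1)}$. ∎

### C.2 Proof of Theorem 7

*The plants.* Fix a nonzero smooth $\varphi\ge0$ supported in $(0,1)$, with $|\varphi|,|\varphi'|\le1$, and put $\beta=\int\varphi^2$. Fix a smooth cutoff $0\le\varphi_0\le1$ that is supported in $(-1,1)$ and equals one on $[-1/2,1/2]$. Set
$$N=\lceil\log_2(16/\delta^2)\rceil,\qquad r=\frac{\beta}{6qN^{s+2}},\qquad \varphi_i(\tau)=\varphi(N\tau-i+1)\quad(1\le i\le N).$$

On $x_1>0$, use the coordinates $\tau=-\ln x_1$, $y=x_2/x_1$, $v=x_3/x_1$. For $\xi\in[-1,1]^N$, $|\bar y|\le2$ and $\iota\in\{0,1\}$, consider
$$\dot\tau=1,\qquad \dot y=N^{-s}\sum_{i=1}^N\xi_i\varphi_i(\tau)\,u,\qquad \dot v=\iota\,r^s\varphi(\tau-1)\,\varphi_0\Big(\frac{y-\bar y}{r}\Big).$$
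In the original coordinates this reads $\dot x=-x+x_1(0,\dot y,\dot v)$. It extends smoothly by $\dot x=-x$ to $x_1\le0$.

These plants are forward complete, and their $C^s$ norms on each ball are bounded uniformly in all parameters. With $\kappa=0$, they satisfy (3) with $K=1$ and $a=1/2$. The predictors $\mathcal P_0,\mathcal P_1$ for $\iota=0,1$ differ by at most $r^s$ everywhere.

*The targets.* For $z=(x,u)$ with $x_1>0$ and initial coordinates $\tau_z,y_z$, define
$$\alpha_i(z)=\frac{N^2}{\beta}\int_{-2}^0\varphi_i(\tau_z+\theta+2)\,u(\theta)\,d\theta .$$
Whenever $\varphi(\tau-1)\ne0$ along the predicted path,
$$y=y_z+\beta N^{-s-2}\,\xi\cdot\alpha(z). \tag{24}$$

For $\omega\in\{-1,1\}^N$, let $z_\omega$ have state $(1,0,0)$ and history $N^{-1}\sum_i\omega_i\varphi_i(\theta+2)$. It meets the bounds in the theorem, and $\alpha(z_\omega)=\omega$. The sets
$$S_\omega=\Big\{z:\ x_1>0,\ \max_i|\alpha_i(z)-\omega_i|<1\Big\}$$
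are pairwise disjoint.

Given $(\xi,\omega)$, let $\bar y$ be a point of $r\mathbb Z$ nearest to $\beta N^{-s-2}\xi\cdot\omega$. It takes at most $4/r$ values. We compare two instances.

- Instance 0 has $\iota=0$ and the exact black box $\mathcal P_0$.
- Instance 1 has $\iota=1$. Its black box equals $\mathcal P_0$ on $S_\omega$ and $\mathcal P_1$ elsewhere.

At $z_\omega$, the correct answers of the two instances differ by $e^{-2}r^s\int\varphi$.

*The answers usually agree.* Draw $\xi$ and $\omega$ uniformly and independently, and run the corrector at $z_\omega$. Its queries are independent of $\xi$. By (24), the two black boxes can differ at a query $z$ only if $x_1>0$, $z\notin S_\omega$ and
$$\big|y_z+\beta N^{-s-2}\,\xi\cdot(\alpha(z)-\omega)\big|<3r/2 .$$
Some coordinate of $\alpha(z)-\omega$ has modulus at least one. Conditioning on the other coordinates of $\xi$ bounds the probability of this event by $3rN^{s+2}/(2\beta)=1/(4q)$. We may therefore fix $\xi$ so that all $q$ answers agree with probability at least $3/4$ over $\omega$ and the corrector's randomness.

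*The test error is usually small.* For this $\xi$, instance 1 uses at most $4/r$ different plants as $\omega$ varies. Each of their test laws gives the sets $S_\omega$ total mass at most one. The squared test error of instance 1, averaged over $\omega$, is therefore at most
$$r^{2s}\cdot\frac4r\cdot2^{-N}\le\delta^2/4 .$$
By Markov's inequality, its test error is at most $\delta$ with probability at least $3/4$.

With probability at least $1/2$, both instances have test error at most $\delta$ and give the same answers. On this event, the corrector errs by at least $\frac12e^{-2}r^s\int\varphi$ in one of them. Hence some instance with test error at most $\delta$ produces this error with probability at least $1/4$. Since $N\le C\ln(1/\delta)$, the stated bound follows. ∎
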